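# A Lower Bound for the Lift and Projection Method with Distinct Prescribed Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the Lift and Projection (LP) method of Chen and Chu can converge when it fits $m$ eigenvalues of an affine family of real symmetric $n\times n$ matrices. For every list of $m$ distinct prescribed eigenvalues, with $5\le m\le n$ and $n\ge10$, we construct a family with $O(mn)$ parameters on which the error after $k$ iterations has exact order $k^{-1/(D-2)}$, where $D\ge 2^{mn/400}$. This happens from almost every starting point near an isolated exact solution. At that solution all eigenvalues are simple, the prescribed ones are the smallest, and the Jacobian of the residual has rank $m-1$. Conversely, every bounded LP sequence converges at least at this rate with $D=81^{mn}$. Hence the worst exponent, over families with any number of parameters, is $2^{\Theta(mn)}$. For a fully prescribed simple spectrum this is $2^{\Theta(n^2)}$, whereas the corresponding exponent for semidefinite feasibility is at most $2^n$.

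## 1. Introduction

Fix linearly independent real symmetric $n\times n$ matrices $A_0,\dots,A_\ell$, and write $\lambda_1(x)\le\dots\le\lambda_n(x)$ for the eigenvalues of
$$A(x)=A_0+\sum_{j=1}^\ell x_jA_j,\qquad x\in\mathbb R^\ell .$$

**Problem 1** (Least Squares Inverse Eigenvalue Problem [5]). *For prescribed values $\lambda_1^*\le\dots\le\lambda_m^*$, with $m\le n$, minimise*
$$F(x)=\frac12\min_{\rho\in S_n}\sum_{i=1}^m\big(\lambda_{\rho_i}(x)-\lambda_i^*\big)^2 .$$

At a point $x$, choose an optimal $\rho$ and orthonormal eigenvectors $q_i$ for the $\lambda_{\rho_i}(x)$. Put
$$r_i=\lambda_{\rho_i}(x)-\lambda_i^*,\qquad (J_r)_{ij}=q_i^TA_jq_i,\qquad G(x)=J_r^Tr,\qquad B_{ij}=\langle A_i,A_j\rangle_F .$$
We consider the iteration
$$x^{k+1}=x^k-hB^{-1}G(x^k),\qquad h\in(0,2)\text{ fixed}. \tag{1.1}$$
Bloor Riley, Webb and Baker [2] showed that the case $h=1$ is the Lift and Projection (LP) method of Chen and Chu [5]. Thus LP is gradient descent in the metric $B$. Their Theorem 1.2 says that each step lowers $F$ by at least $\frac12G^TB^{-1}G$. We ask what rate of convergence can be added to this statement.

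The method is described in [5] as linearly convergent, and linear convergence is observed in [2]. It holds near an exact solution at which the matched eigenvalues are simple and $J_r$ has rank $m$, because LP then alternates between transversal manifolds [12]. Without transversality, the general theory gives a rate $O(k^{-1/(D-2)})$, where $D$ is an unspecified Łojasiewicz exponent [1, 13].

The closest quantitative results that we know concern other constraint sets. For a feasible intersection of an affine subspace with the positive semidefinite cone, one can always take $D=2^n$ [9, 17]. Ochiai, Sekiguchi and Waki [14, 15] computed exact rates for several nontransversal convex problems. For rank constraints, Chen, Sun and Zhang [4] gave an explicit error bound exponent, without a matching example. Polynomials with large exponents are classically obtained from nested powers [11]. Placing repeated squarings in a determinant, one after another, gives $D=2^{\Theta(n)}$ (see Example 1).

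Distinct prescribed eigenvalues impose only $m$ equations, so one might expect no worse behaviour than this. Our main theorem, proved in Section 5, shows that a single degenerate equation among the $m$ can encode order $mn$ squarings, whatever the prescribed values are. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the instance, on $h$ and, in statements about iterates, on $x^0$.

**Theorem 1.1.** *Let $a,p\ge1$ be integers with $2p+3\le m\le n$ and $4a+5p+1\le n$, and let $D=2^{ap+3}$. For every list $\lambda_1^*<\dots<\lambda_m^*$ there is a family $A(x)$ of order $n$, with $\ell=m-1+ap+(p+1)(a+p-1)$ parameters, such that:*

1. *$A(0)$ has $n$ distinct eigenvalues, of which the smallest $m$ are the $\lambda_i^*$. The origin is an isolated zero of $F$, and $J_r(0)$ has rank $m-1$.*
2. *For each $h\in(0,2)$, and every $x^0$ sufficiently near $0$ whose first coordinate is nonzero, the iterates (1.1) satisfy, for $k\ge1$,*
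$$\|x^k\|\asymp k^{-1/(D-2)},\qquad F(x^k)\asymp k^{-D/(D-2)}. \tag{1.2}$$

The matched eigenvalues along these sequences are the smallest $m$. So the theorem also applies to the variant called RGD LP Min in [2]. In Section 3 we prove an upper bound that does not depend on $\ell$, and that allows multiple eigenvalues and a nonzero limiting residual.

**Theorem 1.2.** *For every instance of Problem 1, every bounded sequence generated by (1.1) converges to a point $x^\infty$, and*
$$\|x^k-x^\infty\|=O\big(k^{-1/(D_0-2)}\big),\qquad D_0=4\cdot9^{2mn-1}.$$

Let $D^*(n,\lambda^*)$ be the infimum of those $D>2$ for which every bounded LP sequence, for every family of order $n$ with prescribed values $\lambda^*$, satisfies $\|x^k-x^\infty\|=O(k^{-1/(D-2)})$. In Section 6 we deduce the following.

**Corollary 1.3.** *If $n\ge10$, $1\le m\le n$ and the $\lambda_i^*$ are distinct, then*
$$2^{mn/400}\le D^*(n,\lambda^*)\le81^{mn}.$$

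The construction borrows three classical ideas: the index pattern in Strassen's degeneration of matrix multiplication [16], the equality case of Ky Fan's minimum principle [10], and the reconstruction of a Jacobi matrix from interlacing spectra (see [3]).

## 2. Lift and Projection

This section collects two known facts in the form that we need.

### 2.1. Descent

For $h=1$ the next lemma is the inequality of [2, Theorem 1.2]. We use the projection argument of [5], which does not require $F$ to be differentiable.

**Lemma 2.1.** *The iterates (1.1) satisfy*
$$F(x^{k+1})\le F(x^k)-h\big(1-\tfrac h2\big)\,G(x^k)^TB^{-1}G(x^k).$$

*Proof.* The spectrum of $Z=A(x)-\sum_ir_iq_iq_i^T$ contains the $\lambda_i^*$, counted with multiplicity. The Hoffman–Wielandt inequality therefore gives
$$F(x+v)\le\tfrac12\|A(x+v)-Z\|_F^2=F(x)+G(x)^Tv+\tfrac12v^TBv .$$
Take $x=x^k$ and $v=-hB^{-1}G(x^k)$. ∎

### 2.2. Rates from a gradient inequality

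The following argument is standard; see [1].

**Lemma 2.2.** *Let $D>2$ and $c>0$, and let $F_*$ be a number with $f_k:=F(x^k)-F_*\ge0$ for all $k$. Whenever*
$$\|G(x^k)\|\ge cf_k^{1-1/D}, \tag{2.1}$$
*we have*
$$\|G(x^k)\|+\|x^{k+1}-x^k\|\le C\big(f_k^{1/D}-f_{k+1}^{1/D}\big), \tag{2.2}$$
*where $C$ depends only on $B,h,c,D$. If (2.1) holds for all large $k$, then $\sum_k\|G(x^k)\|<\infty$, $f_k=O(k^{-D/(D-2)})$, and $x^k$ converges with error $O(k^{-1/(D-2)})$.*

*Proof.* If $f_k=0$, then Lemma 2.1 gives $G(x^k)=0$ and the sequence is constant from then on. Otherwise, concavity and Lemma 2.1 give
$$f_k^{1/D}-f_{k+1}^{1/D}\ge\tfrac1Df_k^{1/D-1}(f_k-f_{k+1})\gtrsim f_k^{1/D-1}\|G(x^k)\|^2\gtrsim\|G(x^k)\| .$$
This proves (2.2). If also $f_{k+1}>0$, convexity gives
$$f_{k+1}^{2/D-1}-f_k^{2/D-1}\ge\big(1-\tfrac2D\big)f_k^{2/D-2}(f_k-f_{k+1})\gtrsim1 .$$
Summing this over $k$ gives the bound on $f_k$. Summing (2.2) from $k$ to infinity gives the other claims. ∎

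## 3. Global Convergence

We use a theorem of D'Acunto and Kurdyka [7]. If $\mathcal P$ is a real polynomial of degree $d\ge2$ in $\nu$ variables, then near any point $\xi$,
$$\|\nabla\mathcal P\|\gtrsim|\mathcal P-\mathcal P(\xi)|^{1-1/R},\qquad R=d(3d-3)^{\nu-1}. \tag{3.1}$$
Applying (3.1) to a spectral function, with eigenvectors as extra variables, is an idea used in [4, 8]. Our polynomial is affine in $x$, which lets us remove the dependence on $\ell$.

For $\sigma\in\{\pm1\}^m$ and $u=(u_1,\dots,u_m)\in(\mathbb R^n)^m$, define the quartic
$$L_\sigma(x,u)=\sum_{i=1}^m\Big(\sigma_iu_i^T\big(A(x)-\lambda_i^*I\big)u_i-\tfrac12\|u_i\|^4\Big).$$

**Lemma 3.1.** *Given $x$, let $u_i=|r_i|^{1/2}q_i$ and choose $\sigma$ with $\sigma_i|r_i|=r_i$. There is a vector $\tilde x$ with at most $mn$ nonzero entries such that $\|\tilde x\|_1\le\|x\|_1$ and*
$$L_\sigma(\tilde x,u)=F(x),\qquad\nabla_uL_\sigma(\tilde x,u)=0,\qquad\nabla_xL_\sigma(\tilde x,u)=G(x).$$

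*Proof.* The condition $\nabla_uL_\sigma(\tilde x,u)=0$ reads
$$\sigma_i\big(A(\tilde x)-\lambda_i^*I\big)u_i=\|u_i\|^2u_i,\qquad i=1,\dots,m .$$
These are $mn$ linear equations in $\tilde x$, and $x$ solves them. Minimising $\|\tilde x\|_1$ subject to them is a linear program, and a basic optimal solution has at most $mn$ nonzero entries.

Multiplying the $i$th equation by $u_i^T$ shows that $L_\sigma(\tilde x,u)=\frac12\sum_i\|u_i\|^4=F(x)$. Finally, $\partial L_\sigma/\partial x_j=\sum_ir_iq_i^TA_jq_i$, whatever the value of $\tilde x$. ∎

*Proof of Theorem 1.2.* Let $F_*$ be the limit of the nonincreasing sequence $F(x^k)$. Restrict each $L_\sigma$ to each coordinate subspace of dimension $\min(\ell,mn)$ in $x$. This gives finitely many quartics, each in at most $2mn$ variables.

By Lemma 3.1, for each $k$ one of these quartics $\mathcal P$ has a point $\xi_k$ with
$$\mathcal P(\xi_k)=F(x^k),\qquad\|\nabla\mathcal P(\xi_k)\|\le\|G(x^k)\| .$$
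Since $(x^k)$ is bounded, all the $\xi_k$ lie in a fixed closed ball.

For each $\mathcal P$, cover the part of the level set $\{\mathcal P=F_*\}$ in this ball by finitely many open sets on which (3.1) holds and $|\mathcal P-F_*|\le1$. On the rest of the ball, $|\mathcal P-F_*|$ is bounded away from zero. Hence $\xi_k$ lies in one of these open sets for all large $k$. Since $R\le D_0$, inequality (2.1) holds for all large $k$ with $D=D_0$, and Lemma 2.2 applies. ∎

## 4. A Criterion for Slow Convergence

Flatness of $F$ along a curve does not by itself show that typical sequences follow that curve. We obtain this from a reflection symmetry. Write $x=(t,w)\in\mathbb R\times\mathbb R^{\ell-1}$.

**Proposition 4.1.** *Let the $\lambda_i^*$ be distinct, and let each be a simple eigenvalue of $A(0)$. Suppose that:*

1. *$B_{1j}=0$ for $j>1$;*
2. *$F(t,w)=\Phi(t^2,w)$ near $0$, where $\Phi(s,w)$ is real analytic near $0$;*
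3. *for some integer $d\ge1$ there is an analytic change of coordinates $(s,w)\mapsto(s,z,\eta)$, fixing $0$, in which*
$$\Phi\asymp\|z\|^2+\|\eta\|^4+s^{4d}\quad\text{near }0. \tag{4.1}$$

*The vectors $z$ and $\eta$ may be empty. Then $0$ is an isolated zero of $F$, and (1.2) holds with $D=8d$ for every $x^0$ sufficiently near $0$ whose first coordinate is nonzero.*

We first establish three estimates.

**Lemma 4.2.** *Under these assumptions, near $0$,*
$$\|x\|\lesssim F^{1/D},\qquad\|\nabla F\|\gtrsim F^{1-1/D},\qquad|\partial_s\Phi(t^2,w)|\lesssim|t|^{D-2}+\|\nabla F\|. \tag{4.2}$$

*Proof.* Put $\zeta=(z,\eta)$, and let $\Psi(s,\zeta)$ be $\Phi$ in the new coordinates. By the chain rule,
$$\|\nabla_\zeta\Psi\|\asymp\|\nabla_w\Phi\|,\qquad|\partial_s\Psi-\partial_s\Phi|\lesssim\|\nabla_w\Phi\|. \tag{4.3}$$

Give $s$ weight $1$, the entries of $z$ weight $2d$, and the entries of $\eta$ weight $d$. Define $\varrho\ge0$ so that $\varrho^{4d}$ is the right side of (4.1). Each variable is bounded by $\varrho$ raised to its weight. So a convergent power series whose monomials all have weight at least $e$ is $O(\varrho^e)$.

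No monomial of $\Psi$ has weight below $4d$. Otherwise the part of lowest weight would contradict (4.1) along some curve $(\tau s,\tau^{2d}z,\tau^d\eta)$ as $\tau\to0$. It follows that $|\partial_s\Psi|\lesssim\varrho^{4d-1}$, and that
$$s\,\partial_s\Psi+2d\,z^T\nabla_z\Psi+d\,\eta^T\nabla_\eta\Psi=4d\,\Psi+O(\varrho^{4d+1})\gtrsim\varrho^{4d}.$$
Since $|s|+\|\zeta\|\lesssim\varrho$, we obtain
$$\varrho^{4d}\lesssim|s|\,|\partial_s\Psi|+\varrho\|\nabla_\zeta\Psi\|\lesssim|s|\varrho^{4d-1}+\varrho\|\nabla_\zeta\Psi\|. \tag{4.4}$$

Now set $s=t^2$. Then $|t|\le\varrho^{1/2}\asymp F^{1/D}$ and $\|w\|\lesssim\varrho$, which gives the first estimate.

We have $s\,\partial_s\Phi=\frac12t\,\partial_tF$. So (4.3) and the first inequality in (4.4) give $F\lesssim\varrho^{1/2}\|\nabla F\|$, which is the second estimate.

Finally, (4.4) shows that at each point either $\varrho\lesssim|s|$ or $\varrho^{4d-1}\lesssim\|\nabla_\zeta\Psi\|$. In both cases $|\partial_s\Psi|\lesssim|s|^{4d-1}+\|\nabla_\zeta\Psi\|$, and (4.3) gives the third estimate. ∎

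*Proof of Proposition 4.1.* The first estimate in (4.2) shows that the zero is isolated. Near $0$ the matched eigenvalues are uniquely determined and simple, so $G=\nabla F$.

As long as the iterates stay where (4.2) holds, (2.2) with $F_*=0$ bounds the length of their path by $CF(x^0)^{1/D}$. By induction they stay in any given neighbourhood of $0$, provided $x^0$ is small enough. Lemma 2.2 and (4.2) then give the upper bounds in (1.2), and $\sum_k\|\nabla F(x^k)\|<\infty$.

Write $x^k=(t_k,w^k)$. By assumptions 1 and 2,
$$t_{k+1}=(1-\theta_k)t_k,\qquad\theta_k=2hB_{11}^{-1}\,\partial_s\Phi(t_k^2,w^k).$$
By (4.2) we may assume $|\theta_k|\le\frac12$, so no $t_k$ vanishes. Put $v_k=|t_k|^{-(D-2)}$. The third estimate in (4.2) gives constants $C_1,C_2$ such that
$$v_{k+1}\le(1+C_1|\theta_k|)v_k\le\big(1+C_2\|\nabla F(x^k)\|\big)v_k+C_2 .$$
Therefore
$$v_k\le(v_0+C_2k)\exp\Big(C_2\sum_{j\ge0}\|\nabla F(x^j)\|\Big)=O(k).$$
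This gives $\|x^k\|\ge|t_k|\gtrsim k^{-1/(D-2)}$. The lower bound on $F(x^k)$ follows from $F\gtrsim\|x\|^D$. ∎

## 5. The Construction

In this section we prove Theorem 1.1. Throughout, $N=ap$ and $b=a+p-1$.

### 5.1. Repeated squaring in one matrix product

Number the cells $(i,j)$ of an $a\times p$ array from $1$ to $N$, in order of nondecreasing $i-j$. Place a variable in each cell. We call it $y_{ij}$, or $y_\tau$ if the cell has number $\tau$. Set $y_{ij}=0$ outside the array, and set $y_{N+1}=0$.

Define $X\in\mathbb R^{a\times b}$, $V\in\mathbb R^{b\times p}$ and $Y\in\mathbb R^{a\times p}$, all linear in $y$, by
$$X_{ik}=y_{i,\,k-i+1},\qquad V_{kj}=y_{k-j+1,\,j},\qquad Y_{ij}=y_{\tau+1}\ \text{ if $(i,j)$ has number $\tau$}.$$

**Lemma 5.1.** *Let $y(s)$ and $\Delta(s)=\operatorname{diag}(\delta_1(s),\dots,\delta_b(s))$ be analytic near $s=0$, with $y(0)=0$ and $\Delta(0)$ invertible. Suppose that $y_1$ vanishes to order exactly one, and that entries $1,\dots,N-1$ of $X\Delta^{-1}V-Y$ vanish identically. Then entry $N$ vanishes to order exactly $2^N$.*

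*Proof.* Substituting $k=i+j-1+\nu$ gives
$$(X\Delta^{-1}V)_{ij}=\sum_\nu\delta_{i+j-1+\nu}^{-1}\;y_{i,j+\nu}\;y_{i+\nu,j}.$$
Consider a term whose two cells lie in the array. If $\nu>0$, the cell $(i+\nu,j)$ comes after $(i,j)$. If $\nu<0$, the cell $(i,j+\nu)$ comes after $(i,j)$. Hence entry $\tau$ of $X\Delta^{-1}V-Y$ has the form
$$c_\tau y_\tau^2-y_{\tau+1}+\sum_{\sigma>\tau}c_{\tau\sigma}y_\sigma,\qquad c_\tau(0)\ne0,\quad c_{\tau\sigma}(0)=0 .$$

We show by downward induction that $\operatorname{ord}y_{\tau+1}=2\operatorname{ord}y_\tau$ for $\tau<N$, allowing infinite orders. By the induction hypothesis, each $y_\sigma$ with $\sigma>\tau$ has order at least $\operatorname{ord}y_{\tau+1}$. So $y_{\tau+1}-\sum_{\sigma>\tau}c_{\tau\sigma}y_\sigma$ has the same order as $y_{\tau+1}$. It equals $c_\tau y_\tau^2$, which completes the induction.

Thus $\operatorname{ord}y_N=2^{N-1}$, and entry $N$ is $c_Ny_N^2$. ∎

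### 5.2. The affine family

Extend the prescribed list to $\mu_1<\dots<\mu_n$, with $\mu_i=\lambda_i^*$ for $i\le m$. Put
$$\kappa=\sum_{j=1}^{p+1}(\mu_{2j}-\mu_{2j-1})>0 .$$
Our matrix is $A=P\oplus K\oplus H\oplus\Omega_4$, where
$$P=\begin{pmatrix}\mu_{2p+3}+y_1&t\\t&\omega\end{pmatrix},\qquad K=\begin{pmatrix}T&W^T\\W&\Omega_1\end{pmatrix},$$
$$H=\begin{pmatrix}K+\kappa e_1e_1^T&M^T\\M&\Omega_2\oplus\Omega_3\end{pmatrix},\qquad M=\begin{pmatrix}0&-V&\Delta\\0&-Y&X\end{pmatrix}.$$
Here $T$ is symmetric tridiagonal of order $p+1$, and $W\in\mathbb R^{b\times(p+1)}$. The block columns of $M$ have widths $1,p,b$. The matrices $\Omega_1,\Omega_2,\Delta$ are diagonal of order $b$, and $\Omega_3$ is diagonal of order $a$. The first three summands of $A$ have total order $4a+5p+1$. The diagonal matrix $\Omega_4$, which may be empty, brings the order to $n$.

We now choose a base point at which $A$ has eigenvalues $\mu_1,\dots,\mu_n$. Set $t=0$, $y=0$ and $W=0$. After a permutation, $A$ is then the direct sum of:

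- the matrices $T$ and $T+\kappa e_1e_1^T$;
- the scalar $\mu_{2p+3}$;
- for each $k\le b$, the scalar $(\Omega_1)_{kk}$ and the block $\begin{pmatrix}(\Omega_1)_{kk}&\delta_k\\\delta_k&(\Omega_2)_{kk}\end{pmatrix}$;
- the scalar $\omega$ and the diagonal entries of $\Omega_3$ and $\Omega_4$.

We call these the *base blocks*. The choice of $T$ is a classical two-spectra construction.

**Lemma 5.2.** *There is a symmetric tridiagonal $T$ with eigenvalues $\mu_1,\mu_3,\dots,\mu_{2p+1}$ such that $T+\kappa e_1e_1^T$ has eigenvalues $\mu_2,\mu_4,\dots,\mu_{2p+2}$. At this $T$, the smallest $2p+1$ of these $2p+2$ eigenvalues have an invertible Jacobian with respect to the $2p+1$ entries of $T$.*

*Proof.* Take any $\alpha_1<\beta_1<\dots<\alpha_{p+1}<\beta_{p+1}$ with $\sum_j(\beta_j-\alpha_j)=\kappa$. Then
$$\prod_j\frac{\lambda-\beta_j}{\lambda-\alpha_j}=1-\sum_j\frac{c_j}{\lambda-\alpha_j},\qquad c_j=(\beta_j-\alpha_j)\prod_{i\ne j}\frac{\alpha_j-\beta_i}{\alpha_j-\alpha_i}>0,\qquad\sum_jc_j=\kappa .$$
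With $v_j=\sqrt{c_j}$, the matrix $\operatorname{diag}(\alpha)+vv^T$ therefore has eigenvalues $\beta_j$.

Apply Gram–Schmidt to the independent vectors $\operatorname{diag}(\alpha)^iv$, $0\le i\le p$. In the resulting basis, $\operatorname{diag}(\alpha)$ becomes a tridiagonal matrix $T$, and $v$ becomes $\sqrt\kappa\,e_1$.

This $T$ depends smoothly on $\alpha_1,\beta_1,\dots,\alpha_{p+1}$, which determine $\beta_{p+1}$. So the eigenvalue map has a smooth right inverse, and its square Jacobian is invertible. ∎

Call the diagonal entries of $\Omega_1,\dots,\Omega_4$ and $\Delta$, together with $\omega$, the *tuning entries*. There are $n-2p-3$ of them. We use them to produce the eigenvalues $\mu_{2p+4},\dots,\mu_n$.

Choose $b$ disjoint triples from these numbers. If the $k$th triple is $\alpha<\beta<\gamma$, set
$$(\Omega_1)_{kk}=\beta,\qquad(\Omega_2)_{kk}=\alpha+\gamma-\beta,\qquad\delta_k=\sqrt{(\beta-\alpha)(\gamma-\beta)}>0 .$$
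The corresponding $2\times2$ base block has eigenvalues $\alpha$ and $\gamma$. Assign the remaining numbers to $\omega$, $\Omega_3$ and $\Omega_4$. This defines $A_0$.

These formulas are smooth in the eigenvalues. So the Jacobian of $(\lambda_{2p+4},\dots,\lambda_n)$ with respect to the tuning entries is invertible at $A_0$, and in particular its first $m-2p-3$ rows are independent. Select $m-2p-3$ tuning entries for which these rows have a nonsingular minor. Call them *free*, and freeze the others.

The parameter vector is $x=(t,w)$. The vector $w$ lists the displacements from the base point of $T$, $W$, $y$ and the free tuning entries. Thus
$$\ell-1=(2p+1)+b(p+1)+N+(m-2p-3)=m-2+b(p+1)+N. \tag{5.1}$$

Every parameter can be read from an entry of $A(x)$, so $A_1,\dots,A_\ell$ are independent. Their span excludes $A_0$, because the $(1,1)$ entries of the blocks $H$ and $K$ differ by $\kappa$ in $A_0$ and agree in every other $A_j$. No other parameter shares an entry with $t$, so $B_{1j}=0$ for $j>1$.

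Near $0$ the optimal matching has $\rho_i=i$ for $i\le m$. The only eigenvalues that depend on $t$ are
$$\tfrac12(P_{11}+\omega)\pm\sqrt{\tfrac14(\omega-P_{11})^2+s},\qquad s=t^2 .$$
Hence each $r_i$ is analytic in $(s,w)$ on a full neighbourhood of $0$, and so is $\Phi=\frac12\|r\|^2$. It remains to verify assumption 3 of Proposition 4.1.

### 5.3. One equation that enforces many

Near the base point, the invariant subspace for the smallest $p+1$ eigenvalues of $K$ is the range of $\binom IU$. Here $U\in\mathbb R^{b\times(p+1)}$ is analytic in $w$ and vanishes at $0$. Invariance means that
$$W+\Omega_1U=U(T+W^TU). \tag{5.2}$$
Write $U=(u,\,U')$, where $u$ is the first column. Let $E$ be the vector of all the entries of
$$u,\qquad\Delta U'-V,\qquad XU'-Y .$$
Let $\Sigma(\cdot)$ denote the sum of the smallest $p+1$ eigenvalues of a matrix. By the choice of $\kappa$,
$$g:=\sum_{j=1}^{p+1}(r_{2j-1}-r_{2j})=\Sigma(K)+\kappa-\Sigma(H). \tag{5.3}$$
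The next lemma shows that this one combination of residuals controls every entry of $E$.

**Lemma 5.3.** *Near the base point, $g\asymp\|E\|^2$.*

*Proof.* Put
$$Q=\binom IU(I+U^TU)^{-1/2},\qquad\hat Q=\binom Q0,\qquad f=(I-QQ^T)e_1,$$
where $\hat Q$ has as many rows as $H$. The columns of $\binom{-U^T}{I}$ span the orthogonal complement of the range of $Q$. So
$$\|f\|^2=u^T(I+UU^T)^{-1}u\asymp\|u\|^2 .$$

Complete $\hat Q$ to an orthogonal matrix, and write $H$ in that basis as $\begin{pmatrix}H_1&R^T\\R&H_2\end{pmatrix}$. Then $\operatorname{tr}H_1=\Sigma(K)+\kappa(1-\|f\|^2)$, and so
$$g=\kappa\|f\|^2+\big(\operatorname{tr}H_1-\Sigma(H)\big). \tag{5.4}$$
Since the range of $Q$ is invariant under $K$,
$$\|R\|_F^2=\|(I-\hat Q\hat Q^T)H\hat Q\|_F^2=\kappa^2\|f\|^2\|Q^Te_1\|^2+\|MQ\|_F^2. \tag{5.5}$$

At the base point, $R=0$ and the spectrum of $H_1$ lies strictly below that of $H_2$. This gap persists nearby, and $\Sigma$ is analytic near the base value of $H$. Second-order perturbation theory therefore gives, uniformly near the base point,
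$$\operatorname{tr}H_1-\Sigma(H)=\sum_{i,j}\frac{\tilde R_{ij}^2}{\lambda_i(H_2)-\lambda_j(H_1)}+O(\|R\|_F^3)\asymp\|R\|_F^2,$$
where $\tilde R$ is $R$ written in orthonormal eigenbases of $H_2$ and $H_1$. With (5.4) and (5.5), this gives $g\asymp\|u\|^2+\|MQ\|_F^2$.

Finally,
$$MQ\,(I+U^TU)^{1/2}=\begin{pmatrix}\Delta u&\Delta U'-V\\Xu&XU'-Y\end{pmatrix},$$
so $\|u\|^2+\|MQ\|_F^2\asymp\|E\|^2$. ∎

### 5.4. Local coordinates

Let $z$ consist of all the residuals except $r_{2p+2}$. Write $E=(\eta,E_*)$, where $E_*$ is entry $N$ of $XU'-Y$.

**Lemma 5.4.** *The map $(s,w)\mapsto(s,z,\eta)$ is an analytic change of coordinates near $0$.*

*Proof.* The vector $(z,\eta)$ has $(m-1)+b(p+1)+N-1$ entries, which equals $\ell-1$ by (5.1). So it suffices to show that its derivative with respect to $w$ at $0$ is injective. Suppose that a direction $\dot w$ gives $\dot z=0$ and $\dot\eta=0$.

The entries of $W,V,X,Y$ lie outside the base blocks. By the formula for $J_r$, they have no first-order effect on the eigenvalues. Consequently:

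- $\dot r_1=\dots=\dot r_{2p+1}=0$ gives $\dot T=0$, by Lemma 5.2;
- $\dot r_{2p+3}=0$ gives $\dot y_1=0$;
- $\dot r_i=0$ for $2p+4\le i\le m$ shows that the free tuning entries do not move.

The product $XU'$ vanishes to second order. So entries $1,\dots,N-1$ of $XU'-Y$ give $\dot y_2=\dots=\dot y_N=0$. Then $\dot V=0$, and the other entries of $\eta$ give $\dot U=0$, because $\Delta$ is invertible. Differentiating (5.2) gives $\dot W=\dot UT-\Omega_1\dot U=0$. Hence $\dot w=0$. ∎

*Proof of Theorem 1.1.* Consider the analytic curve $z=0$, $\eta=0$, parametrised by $s$. On this curve $\mu_{2p+3}$ is an eigenvalue of $P$, which means that
$$y_1(\omega-\mu_{2p+3})=s .$$
So $y_1$ vanishes to order exactly one. Also $U'=\Delta^{-1}V$ on the curve. Lemma 5.1 now shows that $E_*$ vanishes there to order exactly $d=2^N$. On a full neighbourhood of $0$ we therefore have
$$E_*=c(s)s^d+O(\|z\|+\|\eta\|),\qquad c(0)\ne0 .$$

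By (5.3), the vector $(z,g)$ is an invertible linear function of $r$. Lemma 5.3 then gives
$$\Phi\asymp\|z\|^2+g^2\asymp\|z\|^2+\|\eta\|^4+E_*^4\asymp\|z\|^2+\|\eta\|^4+s^{4d}.$$
Proposition 4.1 applies with $D=8d=2^{ap+3}$. It shows that the zero is isolated and proves part 2.

The spectrum of $A(0)$ is $\mu_1,\dots,\mu_n$ by construction. At $0$, the $m-1$ entries of $z$ have independent gradients by Lemma 5.4, and $g$ has zero gradient by Lemma 5.3. So $J_r(0)$ has rank $m-1$. ∎

## 6. Examples

**Example 1** (Few parameters, or few prescribed eigenvalues). Let $\nu\ge2$ be even, let $\ell\ge1$, and suppose that $n\ge2\nu\ell+m$. For any distinct prescribed values, we obtain (1.2) with $D=4\nu^\ell$ using only $\ell$ parameters. The idea is to write a nested-power polynomial, of the type in [11], as a determinant. In this example the relevant eigenvalue is interior to the spectrum.

Take unknowns $u_0$ and $u_{j,i}$, for $1\le j\le\ell$ and $1\le i\le\nu$. Put $u_{j,0}=u_0$ and $x_{\ell+1}=0$. Let $L(x)$ be the matrix of the linear forms
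$$u_{j,i}-x_ju_{j,i-1}\quad(i<\nu),\qquad u_{j,\nu}-x_ju_{j,\nu-1}+x_{j+1}u_0 .$$
Let $\Pi$ be the orthogonal projection onto the coordinates $u_{j,\nu}$, and define the matrix of order $2\nu\ell+1$
$$S(x)=\begin{pmatrix}\Pi&L(x)^T\\L(x)&0\end{pmatrix}.$$

Without its $u_0$ column, $L$ is unit lower triangular. So deleting the $u_0$ row and column of $S$ leaves a matrix of determinant $\pm1$. The corresponding Schur complement is $u^T\Pi u$, where $Lu=0$ and $u_0=1$. Hence
$$\det S(x)=\pm\psi(x),\qquad\psi(x)=\sum_{j=1}^\ell(x_j^\nu-x_{j+1})^2,$$
and $0$ is a simple eigenvalue of $S(0)$. The spectrum of $S$ is even in $t=x_1$. Indeed, multiplying the unknown $u_{1,i}$ and the form indexed by $(1,i)$ by $(-1)^i$ changes $t$ to $-t$.

Let $A(x)$ be the direct sum of $\lambda_1^*I+cS(x)$ and a constant diagonal matrix containing $\lambda_2^*,\dots,\lambda_m^*$. Choose $c>0$ and the other diagonal entries so that each $\lambda_i^*$ is a simple eigenvalue of $A(0)$. Near $0$ only $r_1$ can be nonzero. Dividing $\det S$ by the product of its other eigenvalues shows that $r_1$ is $\psi$ times a nonvanishing analytic function that is even in $t$.

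Take $s=t^2$, no variables $z$, and $\eta_j=x_{j+1}-x_j^\nu$ for $j<\ell$. Then $x_\ell^\nu=s^d+O(\|\eta\|)$ with $d=\nu^\ell/2$, so (4.1) holds. No other parameter shares an entry with $t$. Proposition 4.1 therefore gives $D=4\nu^\ell$.

For instance, the dimensions $n=32400$, $m=16$, $\ell=5$ quoted in the abstract of [2] allow $\nu=3238$, and hence $D>10^{18}$. This is a worst case for those dimensions, and says nothing about the particular Hamiltonian in [2].

*Proof of Corollary 1.3.* The upper bound is Theorem 1.2. For $m\le4$, use Example 1 with $\nu=2$ and $\ell=\lfloor(n-m)/4\rfloor\ge1$. Then $\log_2D=\ell+2\ge n/4\ge mn/16$.

For $m\ge5$, use Theorem 1.1 with
$$a=\lfloor n/10\rfloor,\qquad p=\min\{a,\lfloor(m-3)/2\rfloor\}.$$
Then $4a+5p+1\le10a\le n$. Also $a\ge n/20$ and $p\ge m/20$, so $\log_2D\ge mn/400$. ∎

**Example 2** (The stopping test). Algorithm 1.2 of [2] stops when the step has $B$-norm below $\epsilon$. Take the family of Theorem 1.1, with $h=1$ and a starting point as in part 2. By Lemma 2.1, the squared $B$-norm of step $k$ is at most $2F(x^k)\lesssim k^{-D/(D-2)}$. So the test is passed after $O(\epsilon^{-2(D-2)/D})$ steps as $\epsilon\to0$. By (1.2), the returned point has error at least a constant times $\epsilon^{2/D}$.

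The problem itself is equally sensitive. Consider the point of the curve $z=\eta=0$ with first coordinate $t$. It lies at distance at least $|t|$ from $0$. Yet it solves exactly the problem in which the single value $\lambda_{2p+2}^*$ is lowered by $g\asymp|t|^{D/2}$. So no algorithm can guarantee an error of smaller order than $\epsilon^{2/D}$ from data known to accuracy $\epsilon$.

## 7. Conclusion

The descent inequality of [2] can be supplemented by a rate for all bounded sequences, namely $O(k^{-1/(D-2)})$ with $D=2^{O(mn)}$. Corollary 1.3 shows that, if the number of parameters is unrestricted, only the constant in the exponent of $D$ can be improved. For $m\ge5$ this remains so for any fixed list of distinct prescribed values, even when they are the smallest eigenvalues at an isolated exact solution with simple spectrum, and the Jacobian is one short of full rank.

The families constructed here are degenerate by design. We have not determined the worst exponent for a given number of parameters, nor for structured classes such as Toeplitz matrices or spin Hamiltonians.
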